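# HOW LARGE MUST A LINEAR PROGRAM BE FOR COMPLEX-VALUED SPARSE RECOVERY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse solution of a complex underdetermined system in $m$ unknowns is usually sought by $\ell^1$ minimization, which is a second-order cone program (SOCP). Separating real and imaginary parts gives a linear program (LP) with $4m$ inequalities, but with weaker performance. This paper asks whether the loss belongs to that program or to linear programming itself. We consider all LP penalties with $L\ge4m$ inequalities that are chosen without looking at the matrix or the data, and show that the best one loses $e^{-\Theta(L/m)}$ in two senses. The first is the constant in the guarantee at coherence $M$, for $m\ge4(1+1/M)$ and up to rounding. The second is the number of complex Gaussian equations per unknown, up to a vanishing error, for signals with a fixed fraction of nonzero entries, uniform phases and a mild moment condition on the amplitudes. Hence no such LP of linear size matches the SOCP.

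For Gaussian matrices and very sparse signals, however, almost all of the loss can be removed. There the usual LP needs twice as many equations as the SOCP, and we give an LP with $(4+\varepsilon)m$ inequalities that needs only $1+\varepsilon$ times as many.

## 1. INTRODUCTION

Let $A$ be a complex $n\times m$ matrix with $n<m$, and suppose that a sparse vector $s^*$ has to be found from

$$As=x,\qquad\text{where } x=As^*. \tag{1}$$

We say that a function $f$ *recovers* $s^*$ if $s^*$ is the only minimizer of $f$ among the solutions of (1). Basis Pursuit (BP) takes $f(s)=\|s\|_1=\sum_j|s_j|$, and over $\mathbb C$ this is an SOCP.

Sharif-Nassab, Kharratzadeh, Babaie-Zadeh and Jutten [1] proposed to apply real-valued algorithms to the equivalent system $\mathcal R(A)\mathcal R(s)=\mathcal R(x)$, where

$$\mathcal R(A)=\begin{bmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{bmatrix},\qquad \mathcal R(s)=\begin{bmatrix}\operatorname{Re}s\\ \operatorname{Im}s\end{bmatrix}.$$

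With real BP, this means minimizing $\|\mathcal R(s)\|_1$, which is an LP. We call it the *split program*. The known guarantees are as follows.

**Theorem 1** ([2, 3] and [1]). Let $A$ have unit columns and mutual coherence $M$. Complex BP recovers $s^*$ if $\|s^*\|_0<\frac12(1+1/M)$. The split program recovers $s^*$ if $\|s^*\|_0<\frac14(1+1/M)$.

The split program also fails earlier on random matrices [1]. For Gaussian matrices the phase transition of complex BP is known [4, 5], and the two thresholds differ by a factor that tends to two for very sparse signals [5].

In [1], a random rotation of $x$ removes the corresponding factor two for $\ell^0$ minimization. It is natural to ask whether some other device, such as weights, rotations or auxiliary variables, can repair the LP. In other words, *how many inequalities does an LP need in order to perform as well as the SOCP?*

We answer this question for LP penalties that do not depend on $A$ or $x$. With $L\ge4m$ inequalities, the best coherence constant is $\frac12-e^{-\Theta(L/m)}$, up to rounding, when $m\ge4(1+1/M)$ (Theorem 2). For Gaussian matrices and the random signals of Section 4.1, the best LP needs $m\,e^{-\Theta(L/m)}+O(m^{35/36})$ equations more than the SOCP (Theorem 3). Nevertheless, when the fraction of nonzero entries is small, $(4+\varepsilon)m$ inequalities come within a factor $1+\varepsilon$ of the Gaussian threshold of the SOCP (Theorem 4).

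The closest earlier result is due to Ben-Tal and Nemirovski [6], who determined the order of the number of inequalities needed to approximate a second-order cone. Our upper bounds use their construction. Their lower bound does not settle our question, because a good penalty need not approximate the $\ell^1$ norm; the one in Theorem 4 does not. Chandrasekaran and Jordan [7] studied how particular convex relaxations trade size against data, and gave upper bounds. Celentano and Montanari [8] proved lower bounds for permutation-invariant convex penalties with real Gaussian matrices, and optimal convex penalties are also studied in [9]. We cannot assume invariance, since symmetrizing an LP may increase its size. To our knowledge, Theorems 2 and 3 are the first results that separate the recovery threshold of an SOCP from those of all LP penalties of a given size.

Section 2 defines the programs under study. Section 3 treats the coherence guarantee, and Section 4 treats Gaussian matrices.

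## 2. LINEAR PROGRAMS AND THEIR SIZE

### 2.1. Main idea

We regard $\mathbb C^m$ as a real space with inner product $\langle u,v\rangle=\operatorname{Re}(u^Hv)$ and Euclidean norm $\|\cdot\|$. Cones, affine functions and gradients are understood in this real sense.

**Definition 1.** An *LP penalty of size $L$* is a function $f:\mathbb C^m\to\mathbb R$ of the form

$$f(s)=\min\{\ell(s,u):(s,u)\in\mathcal P\}.$$

Here $u$ is a vector of real auxiliary variables, $\ell$ is linear, and $\mathcal P$ is defined by any number of linear equations and at most $L$ linear inequalities.

Minimizing $f$ subject to (1) is an LP with $L$ inequalities. The split program has size $4m$, with or without rotations. More generally, real BP applied to $\mathcal R(A)\Psi$, for a fixed surjective real matrix $\Psi$ with $d$ columns, has size $2d$.

On the support of $s$, the gradient of the $\ell^1$ norm is the vector of phases of $s$. An LP has only a limited number of gradients, so it has to quantize these phases. The next two lemmas make this precise. The first is the usual count of faces (see [10]), and the second is a rate-distortion bound.

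**Lemma 1.** An LP penalty of size $L$ is the maximum of at most $2^L$ affine functions, called its *pieces*.

*Proof.* The function $f$ is convex and polyhedral. Write it as the maximum of a minimal family of affine functions. For a member $p$, the function $\ell(s,u)-p(s)$ is nonnegative on $\mathcal P$. Its zero set is a face of $\mathcal P$ that projects onto $\{f=p\}$. This last set has an interior point, so the face determines $p$. A face is determined by the inequalities that are tight on it, so there are at most $2^L$ nonempty faces. □

**Lemma 2.** Let $Y\subset\mathbb C^N$ have at most $2^L$ points, and let $\xi$ have independent entries uniform on the unit circle. With probability at least $1-2^{-N}$,

$$\|\xi-y\|^2\ge\tfrac N{20}\,4^{-L/N}\qquad\text{for all }y\in Y.$$

*Proof.* For $a\ge0$ and $|\theta|\le\pi$ we have $|e^{i\theta}-a|\ge|\theta|/\pi$. Hence $\mathbb E\,e^{-t|\xi_j-y_j|^2}\le\sqrt{\pi/(4t)}$. Markov's inequality with $t=1/(2\epsilon)$ gives

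$$\mathbb P(\|\xi-y\|^2\le\epsilon N)\le(\pi e\epsilon/2)^{N/2}\le(5\epsilon)^{N/2}.$$

Take $\epsilon=\frac1{20}4^{-L/N}$ and sum over $Y$. □

### 2.2. A family of programs

For an integer $\nu\ge2$, let $p_\nu(z)$ be the maximum of $\operatorname{Re}(e^{-i\theta}z)$ over the odd multiples $\theta$ of $\pi/2^\nu$. It is a norm on $\mathbb C$, and

$$c_\nu|z|\le p_\nu(z)\le|z|,\qquad c_\nu=\cos(\pi/2^\nu). \tag{2}$$

Put $f_\nu(s)=\sum_jp_\nu(s_j)$. Then $\sqrt2f_2(s)=\|\mathcal R(s)\|_1$, so $f_2$ is the split program.

**Lemma 3** (after [6]). The norm $p_\nu$ has size $2\nu$, and so $f_\nu$ has size $2\nu m$.

*Proof.* Set $z_0=z$. For $r=1,\dots,\nu$ impose

$$t_r\ge\pm\operatorname{Im}z_{r-1},\qquad z_r=e^{-i\pi/2^r}(\operatorname{Re}z_{r-1}+it_r),$$

and minimize $\operatorname{Re}z_\nu$. Let $\Theta_\nu=\{0\}$ and $\Theta_{r-1}=\pm(\Theta_r+\pi/2^r)$. We claim that the minimum given $z_r$ is $\max_{\theta\in\Theta_r}\operatorname{Re}(e^{-i\theta}z_r)$. This is clear for $r=\nu$. If it holds for $r$, then the maximum increases with $t_r$, because $\Theta_r+\pi/2^r\subset(0,\pi)$. So $t_r=|\operatorname{Im}z_{r-1}|$ is optimal, which gives the claim for $r-1$. Finally, $\Theta_0$ consists of the odd multiples of $\pi/2^\nu$ in $(-\pi,\pi)$. □

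## 3. THE COHERENCE GUARANTEE

In this section all matrices have unit columns.

**Theorem 2.** Let $0<M\le1$ and $K=1+1/M$.

(a) If $A$ has coherence at most $M$, then $f_\nu$, of size $L=2\nu m$, recovers every $s^*$ with $\|s^*\|_0<\kappa_\nu K$, where

$$\kappa_\nu=\frac{c_\nu}{1+c_\nu}\ge\frac12-2\cdot2^{-L/m}.$$

(b) Let $m\ge4K$, and let $f$ be any LP penalty of size $L$. There are an $(m-1)\times m$ matrix of coherence at most $M$ and a vector $s^*$ that $f$ does not recover, with

$$\|s^*\|_0=\lceil\kappa K\rceil,\qquad \kappa=\frac12-\frac1{160}\,7^{-L/m}.$$

For $f=f_\nu$, this also holds with $\kappa=\kappa_\nu$.

In particular, the constant $\frac14$ in Theorem 1 can be raised to $\kappa_2=\sqrt2-1$, and no further. Also, if $K$ is a large odd integer and $m\ge4K$, then $\Theta(m\log K)$ inequalities are necessary and sufficient for the full range $\|s^*\|_0<K/2$.

For (b) we need matrices whose kernel contains a vector with prescribed phases.

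**Lemma 4.** Let $|S|=k\ge1$ and $N=m-k\ge K\ge2k$. Suppose that $|h_j|=1$ on $S$ and $|h_j|=(K-k)/N$ off $S$. Then $Ah=0$ for some $(m-1)\times m$ matrix $A$ of coherence at most $M=1/(K-1)$.

*Proof.* By rotating the columns we may assume that all $h_j$ are positive. The matrix $(1+M)I_k-M\mathbf 1\mathbf 1^T$ is positive definite, so there are unit vectors $a_j\in\mathbb R^k$, $j\in S$, with mutual inner products $-M$. Their sum $w$ satisfies $\langle a_j,w\rangle=(K-k)M$. Hence

$$\beta:=\frac{\|w\|^2}{(K-k)^2}=\frac{kM}{K-k}\le M.$$

In an orthogonal copy of $\mathbb R^{N-1}$, take the vertices $b_j$, $j\notin S$, of a centered regular simplex with $\|b_j\|^2=1-\beta$. Put $a_j=b_j-w/(K-k)$ for $j\notin S$. These are unit vectors, and their inner products with the first $k$ columns are $-M$. Their mutual inner products are $\beta-(1-\beta)/(N-1)\in[-M,M]$. Finally, $\sum_jh_ja_j=w-w=0$. □

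*Proof of Theorem 2.* (a) We follow the argument of [2, 3]. If $Ah=0$, then $|h_j|\le M\sum_{l\ne j}|h_l|$, that is, $|h_j|\le\|h\|_1/K$. Let $S$ be the support of $s^*$ and let $h\neq0$. By (2),

$$f_\nu(s^*+h)-f_\nu(s^*)\ge c_\nu\|h_{S^c}\|_1-\|h_S\|_1\ge\Big(c_\nu-(1+c_\nu)\frac{|S|}K\Big)\|h\|_1>0.$$

Also $\kappa_\nu=\frac12\big(1-\tan^2(\pi/2^{\nu+1})\big)\ge\frac12-2\cdot4^{-\nu}$.

(b) Put $k=\lceil\kappa K\rceil$, $K'=\max(K,2k)$ and $N=m-k$. Then $k\le K$, $N\ge3m/4\ge K'$ and $k\ge\kappa K'$.

We build $s^*$ one entry at a time, starting from $0$. Call a piece *active* if it equals $f$ at the current vector. At step $l$, maximize $|y_j|$ over the unused indices $j$ and the gradients $y$ of active pieces. Let the maximizing entry be $r_l\omega_j$, with $r_l\ge0$ and $|\omega_j|=1$. Set $s^*_j=\epsilon_l\omega_j$, with $\epsilon_l>0$ so small that no inactive piece becomes active. The pieces that remain active are those with $y_j=r_l\omega_j$, and so $r_1\ge r_2\ge\cdots$.

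After $k$ steps, let $S$ be the support and $r=r_k$. Every active gradient satisfies

$$\langle y_j,\omega_j\rangle\ge r\quad(j\in S),\qquad |y_j|\le r\quad(j\notin S).$$

If $r>0$, apply Lemmas 1 and 2 to the vectors $y_{S^c}/r$. For $\xi$ with unimodular entries, $\|\xi-y_{S^c}/r\|^2\le2N-2\langle\xi,y_{S^c}/r\rangle$. So there is such a $\xi$ with

$$\langle y_{S^c},\xi\rangle\le t\,rN\ \text{ for all active }y,\qquad t=1-\tfrac1{40}4^{-L/N}.$$

If $r=0$, every $\xi$ has this property. Since $4^{4/3}<7$, we have $t/(1+t)\le\frac12-\frac{1-t}4\le\kappa$.

Let $h=-\omega$ on $S$ and $h=\frac{K'-k}N\xi$ off $S$. For every active gradient,

$$\langle y,h\rangle\le r\big(t(K'-k)-k\big)\le0.$$

Therefore $f(s^*+\epsilon h)\le f(s^*)$ for small $\epsilon>0$. Lemma 4, applied with $K'$, gives the matrix.

For $f=f_\nu$, take instead $s_j^*=\omega_j=e^{i\pi/2^\nu}$ on any $k$ indices and $\xi=\mathbf 1$. The same computation applies with $r=1$ and $t=c_\nu$. □

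## 4. THE TYPICAL CASE

Theorem 2 uses a matrix and a signal adapted to $f$. We now take both at random. A vector or matrix is called *complex Gaussian* if the real and imaginary parts of its entries are independent $N(0,1)$ variables. From here on, $A$ is complex Gaussian.

### 4.1. A fixed fraction of nonzero entries

Fix $\rho\in(0,1)$ and a random amplitude $a>0$ with $\mathbb E(\log a)^2<\infty$. Constant and Rayleigh amplitudes are both allowed. The signal $s$ is independent of $A$ and has independent entries. Each entry is $0$ with probability $1-\rho$, and otherwise has amplitude distributed as $a$ and an independent uniform phase.

With $g_1$ a complex Gaussian scalar, define

$$\psi(\rho)=\frac12\min_{\lambda\ge0}\Big[\rho(2+\lambda^2)+(1-\rho)\,\mathbb E(|g_1|-\lambda)_+^2\Big].$$

The curve $n/m=\psi(\rho)$ is the phase transition of complex BP [5]. Let $\lambda>0$ denote the minimizer, and let $V=(|g_1|-\lambda)_+$. Differentiating gives

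$$(1-\rho)\,\mathbb EV=\rho\lambda. \tag{3}$$

In this subsection, $C$ denotes constants that depend only on $\rho$ and the law of $a$.

**Theorem 3.** (a) Let $f$ be any LP penalty of size $L$, possibly random but independent of $A$ and $s$. If

$$n\le\Big(\psi(\rho)+\frac{\lambda^2\rho}{100}\,5^{-L/(\rho m)}\Big)m-Cm^{35/36},$$

then $f$ recovers $s$ with probability at most $Cm^{-1/36}$.

(b) If $L=2\nu m$ and

$$n\ge\big(\psi(\rho)+8\lambda^2\rho\,2^{-L/m}\big)m+Cm^{3/4},$$

then $f_\nu$ recovers $s$ with probability at least $1-Cm^{-1/4}$. The same holds for complex BP without the term containing $L$.

Thus no LP penalty of any size has a better phase transition than the SOCP, and every LP penalty of size $O(m)$ has a strictly worse one. For fixed $0<\beta<1/36$, coming within $m^{1-\beta}$ equations of $\psi(\rho)m$ takes $\Theta(m\log m)$ inequalities.

To prove the theorem we use the *descent cone*

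$$\mathcal D(s)=\{h:\ f(s+th)\le f(s)\text{ for some }t>0\}.$$

It is closed when $f$ is an LP penalty, and $f$ recovers $s$ exactly when $\mathcal D(s)\cap\ker A=\{0\}$. Let $g\in\mathbb C^m$ be complex Gaussian, and let $\Pi_{\mathcal C}$ be the projection onto a closed convex cone $\mathcal C$. The *statistical dimension* of $\mathcal C$ is $\delta(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}g\|^2$. We recall from [11, 12] that the polar cone satisfies $\delta(\mathcal C^\circ)=2m-\delta(\mathcal C)$, and that

$$\delta\big(\overline{\mathcal D(s)}\big)\le\mathbb E\operatorname{dist}^2\big(g,\tau\,\partial f(s)\big)\qquad(\tau\ge0). \tag{4}$$

For real Gaussian matrices, $\delta$ locates the phase transition [11]. The entries of $\mathcal R(A)$ are not independent, so we need the following version, proved in Section 4.3.

**Lemma 5.** There is an absolute constant $C_0$ such that, for every closed convex cone $\mathcal C\subset\mathbb C^m$ and every $\Delta>0$:

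(i) if $2n\ge\delta(\mathcal C)+\Delta$, then $\mathbb P(\mathcal C\cap\ker A\ne\{0\})\le C_0n^2/\Delta^3$;

(ii) if $2n\le\delta(\mathcal C)-\Delta$, then $\mathbb P(\mathcal C\cap\ker A=\{0\})\le C_0m^2/\Delta^3$.

The main difficulty is to show that $\mathcal D(s)$ is large when nothing is known about $f$. We use the fact that $f$ cannot consistently prefer $s$ to a resampled copy of $s$. Write $d_s(h)=\operatorname{dist}(h,\mathcal D(s))$. This function of $h$ is convex, positively homogeneous and 1-Lipschitz, and hence subadditive.

**Lemma 6.** Let $X$ and $X'$ be independent copies of a random vector with independent entries, each confined to a set of diameter at most $D$. For every convex $f:\mathbb C^m\to\mathbb R$,

$$\mathbb E\,d_X(X'-X)\le2D.$$

*Proof.* Let $F$ be a closed convex set with $\beta=\mathbb P(X'\in F)>0$, and put $\phi=\operatorname{dist}(\cdot,F)$. Let $y$ be a subgradient of $\phi$ at $X'$, so that $\|y\|\le1$. Resampling the $j$th entry decreases $\phi$ by at most $D|y_j|$. The Efron–Stein inequality [13, Ch. 3] bounds the variance by the expected sum of the squared decreases, so $\operatorname{Var}\phi(X')\le D^2$. Since $\phi(X')=0$ with probability $\beta$, it follows that $\mathbb E\phi(X')\le D/\sqrt\beta$.

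Now condition on $X$ and take $F=\{f\le f(X)\}$. Then $d_X(X'-X)\le\phi(X')$. The number $\beta(X)$ is the distribution function of $f(X)$ evaluated at $f(X)$, so $\mathbb P(\beta(X)\le t)\le t$ for all $t\ge0$. Hence $\mathbb E\,\beta(X)^{-1/2}\le2$. □

Let $S$ be the support of $s$ and $k=|S|$. Let $\omega_j=s_j/|s_j|$ on $S$ and $\omega_j=0$ elsewhere. With $g$ independent of $s$, let

$$v_j=(|g_j|-\lambda)_+\,g_j/|g_j|\quad(j\notin S),\qquad v_j=0\quad(j\in S).$$

The vector $v-\lambda\omega$ has norm of order $\sqrt m$. The next lemma shows that it is almost a descent direction, whatever $f$ is.

**Lemma 7.** For every convex $f:\mathbb C^m\to\mathbb R$, we have $\mathbb E\,d_s(v-\lambda\omega)\le Cm^{4/9}$.

*Proof.* We may assume that $m$ is large. Put $B=\lceil m^{4/9}\rceil$.

*Step 1: amplitude classes.* Generate the amplitudes as $Q(U_j)$, where $Q$ is the quantile function of $a$ and the $U_j$ are uniform on $(0,1)$. For $1\le c\le B$, let $I_c=\{j\in S:\lceil BU_j\rceil=c\}$, and let $\bar a_c$ be the expected amplitude in this class. Call $c$ *good* if $1<c<B$ and

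$$\log Q(c/B)-\log Q((c-1)/B)\le B^{-1/4}.$$

By monotonicity, $\log Q(1-1/B)-\log Q(1/B)\le2\sqrt{B\,\mathbb E(\log a)^2}$. So the number $B'$ of good classes satisfies $B-B'\le CB^{3/4}$.

Let $u=\sum_{c\text{ good}}s_{I_c}/\bar a_c$, where $s_I$ keeps the entries in $I$ and is zero elsewhere. In a good class $|u_j-\omega_j|\le2B^{-1/4}$, and an index lies in a class that is not good with probability at most $CB^{-1/4}$. Therefore

$$\mathbb E\|u-\omega\|^2\le CmB^{-1/4}. \tag{5}$$

*Step 2: resampling one class.* Fix a good $c$. Condition on the set $J=S^c\cup I_c$ and on the entries outside $J$. The entries in $J$ are then independent, have modulus at most $Q(c/B)\le e\,\bar a_c$, and are nonzero with probability

$$p=\frac{\rho/B}{1-\rho+\rho/B}.$$

If $s'$ is a conditionally independent copy of $s$, Lemma 6 gives $\mathbb E\,d_s(s'-s)\le4e\,\bar a_c$.

Average $s'$ over its entries in $I_c$, which have mean zero, and over its amplitudes in $S^c$. By Jensen's inequality,

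$$\mathbb E\,d_s(\xi-s_{I_c}/\bar a_c)\le4e.$$

Here $\xi$ vanishes on $S$. Given $s$, its other entries are independent, uniform on the unit circle with probability $p$, and zero otherwise. This law does not depend on $c$. Summing over the good classes and using (5),

$$\mathbb E\,d_s(B'\xi-\omega)\le4eB+C\sqrt m\,B^{-1/8}\le Cm^{4/9}. \tag{6}$$

*Step 3: building $v$ from copies of $\xi$.* The variables $T_j=1-e^{-|g_j|^2/2}$ are uniform on $(0,1)$. Off $S$ we have $|v_j|=q(T_j)$, where $q(t)=(\sqrt{-2\log(1-t)}-\lambda)_+$.

For $1\le l\le\lfloor1/p\rfloor$, let $\xi^l_j=g_j/|g_j|$ if $j\notin S$ and $(l-1)p<T_j\le lp$, and let $\xi^l_j=0$ otherwise. Given $s$, each $\xi^l$ has the law of $\xi$. Put

$$b_l=q((l-1)p),\qquad\tilde v=\sum_lb_l\xi^l.$$

Since $q'(t)\le1/(\lambda(1-t))$, we have $|v_j-\tilde v_j|\le\sqrt p/\lambda$ when $T_j\le1-\sqrt p$. On the remaining event we use $|v_j-\tilde v_j|\le|v_j|$ and the Cauchy–Schwarz inequality. Thus

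$$\mathbb E|v_j-\tilde v_j|^2\le Cp^{1/4}\le CB^{-1/4}.$$

In particular $p\sum_lb_l=\mathbb EV+O(B^{-1/8})$. Also $pB'=\rho/(1-\rho)+O(B^{-1/4})$. By (3),

$$\tilde\lambda:=\frac1{B'}\sum_lb_l=\lambda+O(B^{-1/8}).$$

Now $\tilde v-\tilde\lambda\omega=\sum_l(b_l/B')(B'\xi^l-\omega)$, so (6) gives $\mathbb E\,d_s(\tilde v-\tilde\lambda\omega)\le Cm^{4/9}$. Replacing $\tilde v$ and $\tilde\lambda$ by $v$ and $\lambda$ adds at most $C\sqrt m\,B^{-1/8}\le Cm^{4/9}$. □

*Proof of Theorem 3.* We may assume that $m$ is large. Except with probability $m^{-1/2}$, we have $|k-\rho m|\le m^{3/4}$.

(a) By conditioning, we may fix $f$. Let $\mathbb C^S$ be the space of vectors supported on $S$. Given $S$ and the amplitudes, a nonzero affine function on $\mathbb C^S$ vanishes at $s$ with probability zero. So almost surely all pieces that are active at $s$ coincide on $\mathbb C^S$. The restriction of $f$ to $\mathbb C^S$ is then affine near $s$. Let $z\in\mathbb C^S$ be its gradient there.

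The subspace $W=\{h\in\mathbb C^S:\langle z,h\rangle=0\}$ is contained in $\mathcal D(s)$, and its real dimension is at least $2k-1$. Let $P$ be the orthogonal projection onto $W$, and put

$$h=(v-\lambda\omega)+P(g+\lambda\omega)=v+Pg-\lambda(\omega-P\omega).$$

The first expression shows that $d_s(h)\le d_s(v-\lambda\omega)$. The three terms of the second are orthogonal. Taking expectations over $g$ and using (3),

$$\begin{aligned}\mathbb E_g\big[2\langle g,h\rangle-\|h\|^2\big]&=(m-k)(\mathbb EV^2+2\lambda\,\mathbb EV)+\dim W-\lambda^2(k-\|P\omega\|^2)\\&\ge2\psi(\rho)m+\lambda^2\|P\omega\|^2-Cm^{3/4}.\end{aligned} \tag{7}$$

Write $\Pi=\Pi_{\mathcal D(s)}$. The vector $g-\Pi g$ lies in the polar cone and has norm at most $\|g\|$. Hence $\langle g,h\rangle\le\|\Pi g\|\|h\|+\|g\|\,d_s(h)$, and so

$$\|\Pi g\|^2\ge2\langle g,h\rangle-\|h\|^2-2\|g\|\,d_s(v-\lambda\omega). \tag{8}$$

By Lemma 7 and Markov's inequality, $\mathbb E_g\,d_s(v-\lambda\omega)\le m^{17/36}$ except with probability $Cm^{-1/36}$ over $s$. This distance is a 1-Lipschitz function of $g$, so its variance is at most $1$ by the Gaussian Poincaré inequality [13]. By Cauchy–Schwarz, the last term of (8) has expectation $O(m^{35/36})$. Together with (7), this gives

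$$\delta(\mathcal D(s))\ge2\psi(\rho)m+\lambda^2\|P\omega\|^2-Cm^{35/36}. \tag{9}$$

It remains to bound $\|P\omega\|$, which is the distance from $\omega$ to $\mathbb Rz$. If $z=0$, then $\|P\omega\|^2=k$. Otherwise,

$$\|P\omega\|^2\ge\frac12\min_\pm\Big\|\omega\pm\sqrt k\,\frac z{\|z\|}\Big\|^2.$$

By Lemma 1, the vectors $\pm\sqrt k\,z/\|z\|$ belong to a set of at most $2^{L+1}$ points that depends only on $f$ and $S$. Given $S$, Lemma 2 shows that, except with probability $2^{-k}$,

$$\|P\omega\|^2\ge\frac k{40}\,4^{-(L+1)/k}\ge\frac{\rho m}{50}\,5^{-L/(\rho m)}.$$

The last step uses $k\ge0.9\rho m$ and $k\ge12$. Insert this in (9), and apply Lemma 5(ii) with $\Delta=m^{35/36}$.

(b) By (2), all subgradients of $p_\nu$ have modulus at most $1$, and $\partial p_\nu(0)$ contains the disc of radius $c_\nu$. Taking $\tau=\lambda/c_\nu$ in (4),

$$\delta(\mathcal D(s))\le k(2+\lambda^2/c_\nu^2)+(m-k)\,\mathbb EV^2\le2\psi(\rho)m+\lambda^2\rho m\tan^2(\pi/2^\nu)+Cm^{3/4}.$$

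Here $\tan^2(\pi/2^\nu)\le16\cdot4^{-\nu}=16\cdot2^{-L/m}$. Apply Lemma 5(i) with $\Delta=m^{3/4}$. For complex BP, replace $c_\nu$ by $1$. □

### 4.2. A modified program for very sparse signals

As $\rho\to0$, the threshold of the SOCP is $\psi(\rho)\sim\rho\log(1/\rho)$. That of the split program is asymptotic to $2\rho\log(1/\rho)$ [5]. The penalty $f_\nu$ reduces this factor to $1/c_\nu^2$, but it spends $2\nu$ inequalities on every coordinate, although almost all coordinates are zero. It is enough to let many coordinates share one polygon.

Partition the indices into $\lceil m/b\rceil$ blocks $J$ of at most $b$ elements, in any way, and define

$$f_{\nu,b}(s)=\sum_Jp_\nu\big(\|\operatorname{Re}s_J\|_1+i\,\|\operatorname{Im}s_J\|_1\big).$$

The norm $p_\nu$ is nondecreasing in the absolute values of the real and imaginary parts. So $f_{\nu,b}$ is a norm, and it can be expressed with variables $t_j\ge\pm\operatorname{Re}s_j$ and $t_j'\ge\pm\operatorname{Im}s_j$. By Lemma 3, its size is $4m+2\nu\lceil m/b\rceil$. No block structure is assumed of the signal.

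**Theorem 4.** For every $\varepsilon>0$ there are $\nu$, $b$, $\rho_0>0$ and $C_\varepsilon$ with the following property. If $1\le k\le\rho_0m$, then $f_{\nu,b}$ has size at most $(4+\varepsilon)m$. If also

$$n\ge(1+\varepsilon)\,k\log(m/k),$$

then it recovers any fixed $s$ with $\|s\|_0\le k$ with probability at least $1-C_\varepsilon/n$.

*Proof.* Choose $\nu$ with $c_\nu^{-2}\le1+\varepsilon/4$, and let $b=\lceil4\nu/\varepsilon\rceil$ and $\rho_0\le1/b$. Then $m\ge b$, and the size is at most $4m+4\nu m/b\le(4+\varepsilon)m$.

By (2) and the triangle inequality, the term of $f_{\nu,b}$ for block $J$ lies between $c_\nu\|s_J\|$ and $\|s_J\|_1$. So, on a block where $s$ vanishes, the subdifferential contains the Euclidean ball of radius $c_\nu$. On any other block, the entries of a subgradient have modulus at most $1$. By monotonicity of the norm, it remains a subgradient when its entries off the support of $s$ are set to zero.

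Put $\Lambda=\log(m/k)$ and $\tau=(\sqrt{2b}+\sqrt{2\Lambda})/c_\nu$. The at most $k$ nonzero blocks contribute at most $2bk+\tau^2k$ to (4). Since $\mathbb P(\|g_J\|>\sqrt{2b}+t)\le e^{-t^2/2}$, each zero block contributes at most

$$\mathbb E(\|g_J\|-c_\nu\tau)_+^2\le e^{-\Lambda}\int_0^\infty2te^{-t^2/2}\,dt=\frac{2k}m.$$

Therefore

$$\delta(\mathcal D(s))\le2k\Big(b+1+\frac{(\sqrt b+\sqrt\Lambda)^2}{c_\nu^2}\Big)\le(2+\varepsilon)k\Lambda,$$

provided that $\rho_0$ is small enough. Apply Lemma 5(i) with $\Delta=\varepsilon n/(1+\varepsilon)$. □

**Remark 1.** This is consistent with Theorem 3. For fixed $L/m$, the unavoidable excess in Theorem 3(a) is positive for every $\rho$, but negligible compared with $\psi(\rho)$ as $\rho\to0$.

### 4.3. From real to complex Gaussian matrices

Lemma 5 is only a tool here. Asymptotic results for complex BP and for Gaussian problems with matrix variables appear in [5, 14, 15]. We include a proof, by the standard Gaussian interpolation method, because we need arbitrary cones and an explicit error.

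We use Gordon's theorem [16] (see also [12]). For a real matrix $H$ with $2m$ columns, let $\sigma(H)$ be the minimum of $\|Hx\|$ over the unit vectors of $\mathcal C$. If $G$ has $N$ rows and independent $N(0,1)$ entries, then

$$\mathbb P\big(\sigma(G)\le\sqrt{N-1}-\sqrt{\delta(\mathcal C)}-t\big)\le e^{-t^2/2}\qquad(t\ge0). \tag{10}$$

*Proof of Lemma 5.* We may assume that $\mathcal C\ne\{0\}$. For fixed $g$, define

$$\phi(H)=\max_{x\in\mathcal C}\big\{2\langle g,x\rangle-\|x\|^2-\|Hx\|^2\big\}.$$

Then

$$\delta(\mathcal C\cap\ker H)\le\mathbb E_g\,\phi(H)\le\frac{\delta(\mathcal C)}{1+\sigma(H)^2}. \tag{11}$$

We first show that, if $G$ is real Gaussian of the same shape as $\mathcal R(A)$,

$$\mathbb E\,\phi(\mathcal R(A))\le\sqrt e\;\mathbb E\,\phi(G). \tag{12}$$

By monotone approximation from inside, we may assume for this step that $\mathcal C$ is polyhedral. The maximizer $x=x(H)$ satisfies $\|x\|\le\|g\|$ and, by strong concavity,

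$$\|x(H)-x(H')\|\le\|H^TH-H'^TH'\|\,\|g\|.$$

So $\nabla\phi=-2Hxx^T$ is locally Lipschitz with polynomial growth, and Gaussian integration by parts is valid.

Suppose that $x$ lies in the relative interior of a face with linear span $F$. Let $P_F$ be the projection onto $F$, and let $T=I+P_FH^TH$, acting on $F$. With $y=Hx$,

$$x=T^{-1}P_Fg,\qquad\phi(H)=\langle P_Fg,T^{-1}P_Fg\rangle=\|x\|^2+\|y\|^2.$$

There are finitely many faces, so for almost every $H$ the second derivative of $\phi$ is that of this formula with $F$ fixed. The coefficient of $\epsilon^2$ in its expansion at $H+\epsilon E$ is

$$q(E)=\langle w,T^{-1}w\rangle-\|Ex\|^2,\qquad w=P_F(E^Ty+H^TEx).$$

Let $A'$ and $G'$ be independent copies of $A$ and $G$. For $E=G'$ and for $E=\mathcal R(A')$, the vector $Ex$ has the same law, and so does $E^Ty$. Only the cross-covariance $\mathbb E[(Ex)(E^Ty)^T]$ differs. It is $yx^T$ in the first case and $yx^T-(iy)(ix)^T$ in the second, where multiplication by $i$ acts through $\mathcal R$. Since $\|T^{-1}P_FH^T\|\le\frac12$,

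$$\big|\mathbb E\,q(\mathcal R(A'))-\mathbb E\,q(G')\big|=2\big|\langle ix,T^{-1}P_FH^T(iy)\rangle\big|\le\|x\|\|y\|\le\tfrac12\phi(H).$$

The matrix $H_t=\sqrt t\,\mathcal R(A)+\sqrt{1-t}\,G$ has a density for $t<1$. Integration by parts gives

$$\frac d{dt}\mathbb E\,\phi(H_t)=\mathbb E\big[q(\mathcal R(A'))-q(G')\big]\le\tfrac12\mathbb E\,\phi(H_t),$$

where $q$ is taken at $H_t$. This proves (12).

(i) In the rest of the proof, $C$ denotes absolute constants. We may assume that $8\le\Delta\le2n$. Set aside $r=\lfloor\Delta/4\rfloor$ rows of $A$, and let $A_1$ consist of the other $n_1$ rows. Then

$$\theta:=\sqrt{2n_1-1}-\sqrt{\delta(\mathcal C)}\ge\frac\Delta{8\sqrt n}.$$

By (10), (11) and (12), the cone $\mathcal C_1=\mathcal C\cap\ker A_1$ satisfies

$$\mathbb E\,\delta(\mathcal C_1)\le\sqrt e\,\delta(\mathcal C)\big(4\theta^{-2}+e^{-\theta^2/8}\big)\le Cn^2/\Delta^2.$$

So $\delta(\mathcal C_1)\le(r-1)/4$ except with probability $Cn^2/\Delta^3$. The real parts of the $r$ remaining equations form an independent real Gaussian matrix. By (10), its kernel then meets $\mathcal C_1$ nontrivially with probability at most $e^{-(r-1)/8}\le C/\Delta\le4Cn^2/\Delta^3$.

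(ii) If $\mathcal C$ is a real subspace, its dimension exceeds $2n$ and the claim is clear. Otherwise, $\mathcal C\cap\ker A=\{0\}$ implies $\mathcal C^\circ\cap(\ker A)^\perp\ne\{0\}$. Indeed, if both intersections were trivial, then $\mathcal C+\ker A=\mathbb C^m$. For $x\in\mathcal C$ we could then find $x'\in\mathcal C$ with $x+x'\in\ker A$, which forces $x'=-x$ and makes $\mathcal C$ a subspace.

The space $(\ker A)^\perp$ is distributed as the kernel of a complex Gaussian matrix with $m-n$ rows, and $2(m-n)\ge\delta(\mathcal C^\circ)+\Delta$. Now apply (i). □

## 5. CONCLUSIONS

Part of the loss observed in [1] is inherent in linear programming. A penalty with $L$ inequalities has at most $2^L$ gradients, and the resulting error in the phases lowers both its coherence guarantee and its Gaussian phase transition. In the settings of Theorems 2 and 3 the least possible loss is $e^{-\Theta(L/m)}$, and regular polygons achieve this order in the exponent. The factor two for very sparse signals is not inherent, since an arbitrarily small relative increase in size almost removes it.

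The constants in our upper and lower exponents do not match, and we do not know whether the coefficient $4$ in Theorem 4 can be lowered. The lower bounds concern a single LP whose penalty is independent of $A$ and $x$. They do not cover adaptive sequences of LPs, and Theorem 3 requires uniform phases.
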